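# Exact Worst-Case Limits of Partial Model Updates for Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Partial model updates let each client in Federated Learning (FL) upload only a fraction $p$ of its weights, called the update rate. The `SRP-pFed` framework of Hu et al. redraws this rate in every round and bounds the resulting error up to a bias term. We determine what a server can achieve from such uploads when the losses are smooth and strongly convex with condition number $\kappa$, and each client shares its weights in a fixed order. First, let clients take one gradient step from the server's model, on high-dimensional quadratics with a common minimizer. For deterministic or zero-respecting servers and balanced masks, the optimal convergence factor is exactly $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\cdot\frac{1+\sqrt{1-p}}{\sqrt p}$ whenever this is below one. For smaller $p$, we find the exact factor per full upload when uploads at rate $p$ are free. Consequently, at high accuracy, no adaptive schedule saves more than a fraction $1/3+2/\sqrt\kappa$ of the worst-case uplink load of dense training, where a round is charged its largest rate. Second, for heterogeneous losses and balanced masks, we find the exact minimax bias of the global model. If clients retain private weights whose initial values the server does not know, this bias does not vanish as $p\to1$.**

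***Index Terms*—Personalized federated learning, sparsification, lower bounds, convergence rate.**

## I. Introduction

FEDERATED learning trains a model on data that remain on edge devices [2]. Two obstacles recur in practice: the clients' data differ, and the uplink is much slower than the downlink. Partial model updates address both. Each client receives the whole global model, uploads some of its weights, and treats the rest as private [3], [4].

In `SRP-pFed`, Hu et al. [1] make the size of the shared part adaptive. A client ranks its weights by magnitude and shares the smallest fraction $p$. The server samples candidate values of $p$ by a reinforced random walk, and each client picks the candidate with the lowest loss. Their convergence theorem contains a bias term, which they suggest reducing through better masks.

This leaves open how much a better sampler, mask or aggregation rule could gain. The question depends on a feature of this design: for a given ranking, the masks at different rates are *nested*. Varying the rate changes how far down its list a client goes, but does not change the list.

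Two kinds of client appear in [1]. In the analysis, local training starts from the global model, and we call such clients *resetting*. In the algorithm, only the shared weights are overwritten, and we call such clients *retaining*. We study both, for smooth strongly convex losses and fixed rankings. Our contributions are as follows:

- **Exact convergence factor.** For resetting clients on quadratics with a common minimizer, we prove a high-dimensional lower bound for deterministic and zero-respecting servers at every rate above $p_*=(\frac{\kappa-1}{\kappa+1})^2$. Under balanced masks, heavy-ball momentum attains the same factor (Theorem 1).
- **Limits of adaptive rates.** In the same setting, we determine exactly how much unlimited rounds at a rate below $p_*$ can speed up full-rate rounds (Theorem 2). It follows that every schedule needs about $(\sqrt\kappa/3)\ln(1/\delta)$ full-model uploads' worth of load to reach relative error $\delta$, for large $\kappa$ and small $\delta$. Dense training needs about $(\sqrt\kappa/2)\ln(1/\delta)$ (Corollary 1).
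- **Exact bias.** For balanced masks and arbitrary servers, we compute the minimax error of the global model for both kinds of client (Theorem 3). For retaining clients with unknown initial weights, no server improves on averaging purely local models. The hard instance is a fixed point of `SRP-pFed` with its actual magnitude rule, provided each offered set contains a rate at most $p$.

## II. Related Work

**Masked training:** The bias term of [1] comes from PerFedMask [4]. Zhou et al. [5] bound the error of coordinate-wise averaging through the minimum number of clients that cover a coordinate. FedPLT [7] uses fixed, balanced masks and assumes that the masked gradients are aligned with the true one. These results are upper bounds. Shulgin and Richtárik [6] show that subnetwork training on quadratics can be misaligned and has an irreducible bias, for particular sketching methods. Our lower bounds let the server process every client's upload separately.

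**Personalization and bias:** Pillutla et al. [8] analyze a split into shared and personal variables that is common to all clients. Wang [9] computes the exact worst-case bias of local-update rules with full uploads. For averaging local minimizers it is $(L-\mu)/(2\mu L)$ per unit of heterogeneity. Theorem 3 shows that a single retained coordinate per client can force this error on every server.

**Lower bounds and acceleration:** We use Nesterov's chain construction [10], adapted to distributed problems in [11], and the zero-respecting and resisting-oracle arguments of [12]. He et al. [13] show that unbiased compression need not save communication, whereas independent random compressors can save an unbounded factor. In Byzantine learning, Allouah et al. [14] use indistinguishable instances to obtain a breakdown point and an error floor up to constants. Gaucher et al. [15] accelerate inexact aggregation when the relative error is small enough.

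The heavy-ball parameters below are Polyak's [16]. The factor in Theorem 1 is Manteuffel's Chebyshev factor [17] for an ellipse with foci $\mu$ and $L$, and $p_*$ is the constant in Wielandt's inequality [18]. To our knowledge, neither the exact factors in Theorems 1 and 2 nor the minimax errors in Theorem 3 were known for masked uploads.

## III. Model and Methods

### A. System Model

*1) **Objective**:* There are $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. The server seeks the minimizer $w^*$ of $f=\frac1N\sum_i f_i$, the global objective analyzed in [1, Sec. IV]. All clients take part in every round, and gradients are exact.

*2) **Nested Masks**:* The coordinates form $d_0$ blocks of equal size $n$, so $\mathbb R^d=\mathbb R^{d_0}\otimes\mathbb R^n$. Each client has a fixed, arbitrary ranking of the blocks. At rate $p\in\{0,1/d_0,\dots,1\}$ it shares its first $pd_0$ blocks. We write $P_i(p)$, or just $P_i$, for the corresponding projection on $\mathbb R^{d_0}$ or on $\mathbb R^d$.

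The *coverage* of a round is the smallest fraction of clients sharing any one coordinate. The masks are *balanced at $p$* if every block is shared by exactly $pN$ clients, as happens for cyclically shifted rankings with $N=d_0$.

If client $i$ uses rate $p_i^t$ in round $t$, the *uplink load* is $\sum_t\max_i p_i^t$. This is the upload time of synchronous training over equal parallel links, in units of one full model.

*3) **Clients**:* In round $t$ the server sends client $i$ a vector $y_i^t$. The client takes $B$ gradient steps of size $0<\eta\le1/L$ and uploads the masked result.

- A *resetting* client starts from $y_i^t$, as in [1, Lemma 1 and Eq. (16)]. We take $B=1$ except in Remark 2, so the upload is equivalent to $P_i\nabla f_i(y_i^t)$.
- A *retaining* client starts from $P_iy_i^t+(I-P_i)w_i^t$ and stores the result as $w_i^{t+1}$, as in [1, Eq. (5)]. Here $B\geq1$ is arbitrary. The initial model $w_i^1$ is part of the instance and is unknown to the server.

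*4) **Servers**:* A server is *zero-respecting* if each vector it sends or outputs vanishes wherever all earlier uploads vanished. It may be randomized, and the rates may be chosen in any way, including by a sampler with loss feedback or by the clients. The recursion analyzed in [1], started at zero, is of this kind.

A *deterministic* server chooses its messages, the rates and its output as arbitrary functions of the past uploads. We call a server of either kind *admissible*.

TABLE I. NOTATION.

| Notation | Meaning |
|---|---|
| $\kappa,\ c,\ h$ | $L/\mu,\quad (L+\mu)/2,\quad (L-\mu)/2$ |
| $s,\ s_*$ | $\sqrt{1-p},\quad 2\sqrt\kappa/(\kappa+1)$ |
| $p_*$ | Critical rate $1-s_*^2=(h/c)^2$ |
| $q_0$ | $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $q_0+1/q_0=2c/h$ |
| $q(p)$ | $q_0(1+s)/\sqrt p$, which is below one exactly when $p>p_*$ |
| $\rho(p)$ | $(\kappa+1-2\sqrt\kappa/s)/(\kappa-1)$, which lies in $(0,1)$ for $p<p_*$ |

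### B. Aggregation and Server Updates

Suppose the coverage is positive. Let $D_i=(\sum_jP_j)^{-1}P_i$, so that $\sum_iD_i=I$. The server broadcasts $w^t$ and forms the coordinate-wise average $G^t=\sum_iD_i\nabla f_i(w^t)$, as in [5]. We use two updates:

$$w^{t+1}=w^t-G^t/c, \tag{1}$$

$$w^{t+1}=w^t-(2q_0/h)\,G^t+q_0^2(w^t-w^{t-1}),\qquad w^0=w^1. \tag{2}$$

## IV. Convergence Analysis

**Assumption 1.** *Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$.*

**Assumption 2.** *$\frac1N\sum_i\|\nabla f_i(w^*)\|^2\le\sigma^2$.*

An instance is *consistent* if the $f_i$ are quadratics satisfying Assumption 1 with a common minimizer. Lower bounds for consistent instances therefore hold even when $\sigma=0$.

All our constructions use the unit vectors

$$v=\mathbf 1/\sqrt{d_0},\qquad a_i=P_i(p)v/\sqrt p,\qquad b_i=(I-P_i(p))v/s .$$

Thus $a_i\perp b_i$ and $v=\sqrt p\,a_i+s\,b_i$. We begin with two lemmas.

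**Lemma 1.** *If the coverage is at least $p>0$, then for any vectors $x_i$ with mean $\bar x$,*

$$\Big\|\sum_iD_ix_i\Big\|^2\le\frac1{pN}\sum_i\|x_i\|^2,\qquad \Big\|\sum_iD_ix_i-\bar x\Big\|^2\le\frac{s^2}{pN}\sum_i\|x_i-\bar x\|^2 .$$

*Proof.* Fix a coordinate shared by $C\ge pN$ clients, and let $d_i\in\{0,1/C\}$ be its weights. Then $\sum_id_i^2=1/C\le1/(pN)$ and $\sum_i(d_i-1/N)^2=1/C-1/N\le s^2/(pN)$. In this coordinate, $\sum_id_ix_i-\bar x=\sum_i(d_i-1/N)(x_i-\bar x)$. Apply Cauchy–Schwarz and sum over the coordinates. □

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and call $\mathbb R^{d_0}\otimes e_l$ *level $l$*. A *chain with ratio $z\in(0,1)$* is an instance $f_i(w)=\frac12(w-w^*)^\top A_i(w-w^*)$ with

$$w^*=v\otimes\sum_{l=1}^nz^le_l,\qquad A_i=C_i\otimes I+\sum_{|l-l'|\le1}C_{i,l,l'}\otimes e_le_{l'}^\top .$$

Here $A_i$ and $C_i$ are symmetric with spectra in $[\mu,L]$. A round is *blind* if its masks satisfy $P_iC_{i,l,l'}=0$ and $P_iA_iw^*=0$ for all $i,l,l'$.

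**Lemma 2.** *Consider resetting clients on a chain with $n\ge2$, and suppose $P_iA_iw^*$ lies in level 1 for every mask used. Every run of a zero-respecting server with $T\le n/2$ non-blind rounds outputs $\hat w$ with*

$$\|\hat w-w^*\|\ge z^T\|w^*\|/\sqrt2. \tag{3}$$

*For a deterministic server, the same holds after enlarging the blocks to size $n(1+Nd_0)$ and replacing the $e_l$ by suitable orthonormal vectors.*

*Proof.* Suppose the vectors sent lie in levels at most $l$. Then the uploads lie in levels at most $l$ in a blind round, and at most $l+1$ otherwise. So $\hat w$ has no component in levels above $T$. Since $n\ge2T$,

$$\frac{\|\hat w-w^*\|^2}{\|w^*\|^2}\ge z^{2T}\,\frac{1-z^{2(n-T)}}{1-z^{2n}}\ge\frac{z^{2T}}{1+z^n}\ge\frac{z^{2T}}2 .$$

For a deterministic server we choose the $e_l$ during the run. Uploads in blind rounds do not depend on them. In the $t$-th non-blind round, choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to every block of every vector sent in non-blind rounds so far, including this one. All later $e_l$ will also be orthogonal to these blocks, so the uploads of this round depend only on $e_1,\dots,e_t$.

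At the end, choose the remaining $e_l$ orthogonal also to the blocks of $\hat w$. Each choice faces at most $n-1+Nd_0(T+1)<n(1+Nd_0)$ constraints, so it is possible. On the complement of the levels, $A_i$ acts as $C_i\otimes I$, so Assumption 1 still holds. Again $\hat w$ has no component in levels above $T$. □

### A. A Fixed Update Rate

**Theorem 1.** *Let the clients be resetting.*

*(a) Let $p_*<p<1$ and $T\ge1$, and let the blocks be large enough. For any rankings and any admissible server that uses $T$ rounds with rates at most $p$, some consistent instance gives*

$$\|\hat w-w^*\|\ge q(p)^T\|w^*\|/\sqrt2 .$$

*(b) On every consistent instance, and for arbitrary masks with coverage at least $\pi_t>0$ in round $t$, update (2) satisfies*

$$\|w^{T+1}-w^*\|\le(2T+1)\prod_{t=1}^Tq(\pi_t)\,\|w^1-w^*\| .$$

*Hence $q(p)$ is the optimal factor for masks balanced at $p$.*

*Proof.* (a) Put $\alpha=\sqrt{(1+s)/2}$ and $\beta=\sqrt{(1-s)/2}$. Then $2\alpha\beta=\sqrt p$, $\alpha^2-\beta^2=s$, and $q:=q(p)=q_0\alpha/\beta$. The vectors

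$$u_i=\alpha a_i-\beta b_i,\qquad u_i'=\beta a_i+\alpha b_i$$

are orthonormal, with $\langle u_i,v\rangle=\beta$ and $\langle u_i',v\rangle=\alpha$.

Take $n=2T$. Let $U_i$ exchange $u_i'\otimes e_l$ and $u_i\otimes e_{l+1}$ for each $l<n$, multiply $u_i'\otimes e_n$ by $q_0$, and vanish on the orthogonal complement of these vectors. It is symmetric and has norm at most one. So $A_i=cI-hU_i$ defines a chain, with $C_i=cI$, and we give it ratio $q$.

For $2\le l\le n$, the level-$l$ component of $U_iw^*$ is

$$\alpha q^{l-1}u_i+\beta q^{l+1}u_i' .$$

For $l=n$ this uses $q_0\alpha=\beta q$. Applying $P_i(p)$ gives

$$(\alpha^2q^{l-1}+\beta^2q^{l+1})\,a_i=\alpha\beta\,(q_0^{-1}+q_0)\,q^la_i=\frac ch\sqrt p\,q^la_i .$$

The level-$l$ component of $P_i(p)w^*$ is $\sqrt p\,q^la_i$. Hence $P_i(p)A_iw^*$ lies in level 1. By nesting, the same is true at every lower rate, and Lemma 2 applies.

(b) Write the Hessians as $cI-hU_i$ with $U_i$ symmetric and $\|U_i\|\le1$. Let $\bar U$ be their mean, $x_t=w^t-w^*$, and $V(x)=\|x\|^2-\|\bar Ux\|^2$. Since $1+q_0^2=2q_0c/h$, update (2) becomes

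$$x_{t+1}=2q_0(\bar Ux_t+\varepsilon_t)-q_0^2x_{t-1},\qquad \varepsilon_t=\sum_iD_iU_ix_t-\bar Ux_t .$$

Lemma 1 gives $\|\varepsilon_t\|^2\le\omega_t^2V(x_t)$, where $\omega_t^2=(1-\pi_t)/\pi_t$. Define

$$E_t=\|x_t-q_0\bar Ux_{t-1}\|^2+q_0^2V(x_{t-1})=\|\bar Ux_t-q_0x_{t-1}\|^2+V(x_t).$$

The two expressions agree by expansion. Set $X=\|\bar Ux_t-q_0x_{t-1}\|$ and $Y=\sqrt{V(x_t)}$, so that $E_t=X^2+Y^2$. The first expression, at time $t+1$, gives

$$E_{t+1}\le q_0^2\big[(X+2\omega_tY)^2+Y^2\big].$$

The matrix $\begin{pmatrix}1&2\omega\\0&1\end{pmatrix}$ has norm $\omega+\sqrt{1+\omega^2}$, and $q_0(\omega_t+\sqrt{1+\omega_t^2})=q(\pi_t)$. Thus $E_{t+1}\le q(\pi_t)^2E_t$.

Finally, $E_1\le(1+q_0)^2\|x_1\|^2\le4\|x_1\|^2$ and $\|x_{t+1}\|\le q_0\|x_t\|+\sqrt{E_{t+1}}$. Since $q_0\le q(\pi_t)$, induction on $t$ proves the claim. □

**Remark 1.** *In this setting, a constant rate below one saves no uplink load when $\kappa\ge3$. The load per unit of $\ln(1/\delta)$ is $(1-s^2)/(\ell-\operatorname{artanh}s)$, where $\ell=\ln(1/q_0)\le\ln(2+\sqrt3)<4/3$. This is at least the dense value $1/\ell$, because $\operatorname{artanh}s\ge s+s^3/3\ge\frac43s^2$.*

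### B. Adaptive Update Rates

A server could hope to do better by mixing many cheap rounds with a few expensive ones. The next theorem gives it the cheap rounds for free.

**Theorem 2.** *Let the clients be resetting, and let $0\le p<p_*$.*

*(a) Fix $T$ and let the blocks be large enough. For any rankings and any admissible server, there is a consistent instance on which every run with at most $T$ rounds containing a rate above $p$ ends with*

$$\|\hat w-w^*\|\ge\rho(p)^T\|w^*\|/\sqrt2 .$$

*The number of other rounds is unrestricted.*

*(b) If the masks are balanced at $p$, a deterministic server using $d+1$ rounds at rate $p$ and $T$ rounds at rate one achieves $\|\hat w-w^*\|\le2\sqrt\kappa\,\rho(p)^T\|w^*\|$ on every consistent instance.*

*Proof.* Write $k=\sqrt\kappa$ and $\rho=\rho(p)$. Since $s>s_*>1/k$, we may define the positive numbers

$$H_-=\mu s\,\frac{k-s}{sk-1},\qquad H_+=\mu k^2s\,\frac{sk-1}{k-s},\qquad \chi=\frac{H_+}{H_-}=\frac{k^2(sk-1)^2}{(k-s)^2}.$$

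Direct substitution gives $(\sqrt\chi-1)/(\sqrt\chi+1)=\rho$. In particular $\chi>1$.

(a) For a scalar $\lambda$, consider the matrix in the basis $(a_i,b_i)$

$$M(\lambda)=\begin{pmatrix}\mu sk&-\mu k\sqrt p\\-\mu k\sqrt p&(\lambda+\mu skp)/s^2\end{pmatrix}.$$

The diagonal entries of $M(H_-)-\mu I$ are $\mu(sk-1)$ and $\mu k^2p/(sk-1)$. Those of $LI-M(H_+)$ are $\mu k(k-s)$ and $\mu kp/(k-s)$. Both matrices have a nonnegative diagonal and zero determinant. Since $M$ is increasing in $\lambda$,

$$\mu I\preceq M(\lambda)\preceq LI\qquad\text{for }\lambda\in[H_-,H_+]. \tag{4}$$

Moreover $M(\lambda)v=(\lambda/s)\,b_i$, which has no shared component.

Take $n\ge\max\{2T,2\}$. Let $J$ be the $n\times n$ matrix with $J_{l,l+1}=J_{l+1,l}=1/2$, $J_{nn}=\rho/2$, and zeros elsewhere. Then $\|J\|\le1$, so

$$H=\tfrac12(H_++H_-)I-\tfrac12(H_+-H_-)J$$

has spectrum in $[H_-,H_+]$. Let $x=\sum_l\rho^le_l$. Because $(H_++H_-)/(H_+-H_-)=(\rho+1/\rho)/2$, the vector $Hx$ is a multiple of $e_1$.

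Let $A_i$ act on $\operatorname{span}\{a_i,b_i\}\otimes\mathbb R^n$ as the block matrix $M(H)$, and as $\mu I$ on the complement. When $p=0$, omit $a_i$ and use $H$ alone. Diagonalizing $H$ and applying (4) shows that the spectrum of $A_i$ lies in $[\mu,L]$.

This is a chain with ratio $\rho$. The matrix $C_i$ is obtained by replacing $H$ with $(H_++H_-)/2$, and each $C_{i,l,l'}$ is a multiple of $b_ib_i^\top$. Also $A_iw^*=b_i\otimes Hx/s$ lies in level 1. Every mask of rate at most $p$ annihilates $b_i$, so rounds using only such masks are blind. Lemma 2 gives the claim.

(b) Let $A_i$ be the Hessians and $\bar A$ their mean. By sending zero and the $d$ basis vectors at rate $p$, the server learns $P_iA_i$ and $P_iA_iw^*$. It therefore knows the affine space $w^*+\mathcal V$, where

$$\mathcal V=\{y:P_iA_iy=0\text{ for all }i\}.$$

It also knows the quadratic form $Q(y)=\frac1N\sum_iy^\top P_iA_iP_iy$.

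For $y\in\mathcal V$ and real $\tau$, evaluate the form $A_i$ at $y+\tau P_iy$. The cross term vanishes. Averaging over $i$ and using balance gives

$$\mu\big(s^2+(1+\tau)^2p\big)\|y\|^2\le y^\top\bar Ay+\tau^2Q(y)\le L\big(s^2+(1+\tau)^2p\big)\|y\|^2 .$$

Take $\tau=1/(sk-1)$ on the left and $\tau=-k/(k-s)$ on the right. With the known form $Z(y)=\mu s^2(k^2-2sk+1)\|y\|^2-Q(y)$, the two bounds read

$$\frac{Z(y)}{(sk-1)^2}\le y^\top\bar Ay\le\frac{k^2Z(y)}{(k-s)^2}.$$

So $Z$ is a positive definite preconditioner on $\mathcal V$, with known spectral bounds of ratio $\chi$.

Start at the point of $w^*+\mathcal V$ nearest the origin, whose error is at most $\|w^*\|$. Preconditioned Chebyshev iteration uses one full gradient per step. In $T$ steps it multiplies the $\bar A$-norm of the error by at most $2\big((\sqrt\chi-1)/(\sqrt\chi+1)\big)^T=2\rho^T$ [19, Ch. 12]. Passing to the Euclidean norm costs a factor $\sqrt\kappa$. □

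The hard instances for different rates can be placed side by side, which bounds the total load of any schedule.

**Corollary 1.** *Let the clients be resetting. Let $\kappa>9$, $\Lambda=\ln\big(1/(\delta\sqrt{2d_0})\big)>0$, and*

$$0\le U<(\sqrt\kappa/3-1)\,\Lambda .$$

*If the blocks are large enough, then for any rankings and any admissible server there is a consistent instance on which no run with uplink load at most $U$ achieves $\|\hat w-w^*\|\le\delta\|w^*\|$.*

*Proof.* Put $p_j=j/d_0$ and $s_j=\sqrt{1-p_j}$ for $0\le j<d_0$. Let $T_j$ count the rounds whose largest rate exceeds $p_j$. The load equals $\frac1{d_0}\sum_jT_j$, so load at most $U$ implies $T_j\le d_0U$.

For each $p_j<p_*$, take the chain of Theorem 2(a) with $n\ge2d_0U+2$, scaled to have a unit minimizer. Form their direct sum by concatenating coordinates within each block. Then $\|w^*\|\le\sqrt{d_0}$. The uploads decouple, so the argument of Lemma 2 applies in all summands simultaneously.

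Accuracy $\delta$ thus requires $\rho(p_j)^{T_j}/\sqrt2\le\delta\sqrt{d_0}$ whenever $p_j<p_*$. Using $\ln(1/\rho)\le1/\rho-1$ and $\rho(p_j)\ge1-s_*/s_j$, we obtain

$$T_j\ge\Lambda\,(s_j/s_*-1).$$

For $p_j\ge p_*$ the right side is nonpositive, so this holds for every $j$. Since $\frac1{d_0}\sum_js_j\ge\int_0^1\sqrt{1-p}\,dp=2/3$ and $1/s_*\ge\sqrt\kappa/2$, the load is at least $(\sqrt\kappa/3-1)\Lambda>U$. This is a contradiction. □

By Theorem 1(b) and $\ln(1/q_0)\ge2/\sqrt\kappa$, dense training has load at most $(\sqrt\kappa/2+o(1))\ln(1/\delta)$ as $\delta\to0$. Adaptive rates therefore save at most a fraction $1/3+2/\sqrt\kappa$ in this limit.

**Remark 2.** *On a consistent instance, $B$ local steps replace $A_i$ by $I-(I-\eta A_i)^B$. The map $\lambda\mapsto1-(1-\eta\lambda)^B$ is strictly increasing on $[\mu,L]$, so it can be inverted. Theorems 1 and 2 and Corollary 1 therefore hold with $\kappa$ replaced by*

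$$\kappa_B=\frac{1-(1-\eta L)^B}{1-(1-\eta\mu)^B}\ge\kappa\Big(1-\frac{\eta LB}2\Big).$$

*The step size required by [1, Theorem 1] gives $\kappa_B\ge\kappa\,(1-1/(2N^2))$, so those local steps barely change the limits.*

### C. The Bias Term

We now allow $\sigma>0$ and general losses, in any dimension. Call $R$ the *minimax bias* if both of the following hold:

- For every server that sees only the uploads, possibly randomized, and every number of rounds, some instance has $\mathbb E\|\hat w-w^*\|\ge R$.
- Some server has limiting error at most $R$ on every instance.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $0<p<1$, let the masks be balanced at $p$, and let all rates be at most $p$.*

*(a) For resetting clients and $p>p_*$, the minimax bias is*

$$R_{\rm reset}=\frac{2\sigma\sqrt{1-p}}{(L+\mu)\sqrt p-(L-\mu)},$$

*and update (1) attains it. For $p\le p_*$ the worst-case error is unbounded, even if $\sigma=0$.*

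*(b) For retaining clients, the minimax bias is*

$$R_{\rm retain}=\frac{\sigma\big[(L-\mu)+(L+\mu)\sqrt{1-p}\,\big]}{2L\mu\sqrt p},$$

*and coordinate-wise averaging of purely local models attains it.*

*Proof.* Treat each coordinate as its own block, so that $v,a_i,b_i\in\mathbb R^d$. The unit vectors

$$g_i=s\,a_i-\sqrt p\,b_i=\frac{(P_i-pI)v}{s\sqrt p}$$

sum to zero by balance.

For each lower bound we construct two instances, with minimizers $\pm Rv$, that produce identical uploads. The output then has the same law on both, and the triangle inequality gives expected error at least $R$ on one of them. By nesting, it suffices to check the uploads at rate $p$.

For the upper bounds, let $\Delta$ be the difference of two points and $\Gamma$ the difference of the gradients of $f_i$ at them. Then $\|\Gamma\|^2+L\mu\|\Delta\|^2\le2c\langle\Gamma,\Delta\rangle$ [10, Theorem 2.1.12]. Since $c^2-h^2=L\mu$, this can be written in either of the forms

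$$\|\Gamma-c\Delta\|\le h\|\Delta\|,\qquad \Big\|\Delta-\frac{c}{L\mu}\Gamma\Big\|\le\frac h{L\mu}\|\Gamma\| . \tag{5}$$

(a) Let $U_i$ be an orthogonal reflection exchanging $v$ and $a_i$. For $p>p_*$, set $A_i=cI-hU_i$ and $R=R_{\rm reset}=\sigma s/(c\sqrt p-h)$. Define

$$f_i^\pm(w)=\tfrac12w^\top A_iw\mp\langle RA_iv-\sigma g_i,\,w\rangle .$$

Then $\nabla f_i^\pm(\pm Rv)=\pm\sigma g_i$. So the minimizers are $\pm Rv$, and Assumption 2 holds. The uploads coincide because

$$P_i(RA_iv-\sigma g_i)=\big(R(c\sqrt p-h)-\sigma s\big)a_i=0 .$$

For $p\le p_*$ we have $c\sqrt p\le h$. Take $A_i=cI-c\sqrt p\,U_i$ and drop the term $\sigma g_i$. Now $P_iA_iv=0$, so the construction works for every $R$.

For update (1) at rate $p$, write $x_t=w^t-w^*$ and $\Gamma_i=\nabla f_i(w^t)-\nabla f_i(w^*)$. Then

$$c\,x_{t+1}=\sum_iD_i(cx_t-\Gamma_i)-\sum_iD_i\nabla f_i(w^*).$$

Lemma 1 and (5) give $\|x_{t+1}\|\le(h\|x_t\|+s\sigma)/(c\sqrt p)$. Hence $\limsup_t\|x_t\|\le R_{\rm reset}$ when $p>p_*$.

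(b) Let $U_i$ be an orthogonal reflection exchanging $g_i$ and $a_i$, and put $A_i=cI-hU_i$. Then $A_i(cg_i+ha_i)=L\mu g_i$. With $R=R_{\rm retain}=\sigma(cs+h)/(L\mu\sqrt p)$, define

$$\theta_i=Rv-\frac{\sigma}{L\mu}(cg_i+ha_i)=\Big(Rs+\frac{\sigma c\sqrt p}{L\mu}\Big)b_i . \tag{6}$$

Take $f_i^\pm(w)=\frac12(w\mp\theta_i)^\top A_i(w\mp\theta_i)$, with initial local models $w_i^1=\pm\theta_i$. Again $\nabla f_i^\pm(\pm Rv)=\pm\sigma g_i$.

Since $P_i\theta_i=0$, overwriting the shared weights commutes with translation by $\theta_i$. By induction on $t$, the vector $w_i^t\mp\theta_i$ is the same in both instances. So is the upload $P_iw_i^t=P_i(w_i^t\mp\theta_i)$.

For the upper bound, the server returns each client's last upload to it. Each client then runs ordinary gradient descent and converges to its own minimizer, which we again call $\theta_i$. The output $\sum_iD_iw_i^t$ converges to $\sum_iD_i\theta_i$.

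By (5), $w^*-\theta_i=\frac c{L\mu}\nabla f_i(w^*)+r_i$ with $\|r_i\|\le\frac h{L\mu}\|\nabla f_i(w^*)\|$. Apply the second inequality of Lemma 1 to the gradients, which have mean zero, and the first to the $r_i$. This gives

$$\Big\|w^*-\sum_iD_i\theta_i\Big\|\le\frac{c\,s\sigma+h\sigma}{L\mu\sqrt p}=R_{\rm retain}. \qquad\square$$

**Remark 3.** *The instance $f_i^+$ of part (b), with $\sigma>0$, also traps Algorithm 1 of [1] with its magnitude rule. Start the global model at zero and client $i$ at $\theta_i$. Suppose each offered set contains a rate at most $p$. By (6), the $pd$ smallest weights of $\theta_i$ are exactly its zeros. Such a rate therefore leaves the local model at $\theta_i$, with loss zero. A larger rate erases a nonzero weight and is rejected. All uploads vanish, and the global model stays at distance $R_{\rm retain}$ from $w^*$. With $N=d$ and $p=1-1/d$, this covers every candidate set that omits rate one.*

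**Remark 4.** *In that run all local gradients vanish. The right side of [1, Eq. (14)] is then $O(\eta^3)$, while its left side is $\|\nabla f(0)\|^2>0$. To meet the bounded-gradient assumption of [1], replace each $f_i$ by its infimal convolution with $G\|\cdot\|$ for a large $G$. This preserves smoothness, the run and $\nabla f(0)$. Hence that bound does not hold for retaining clients, which is why the two kinds of client must be treated separately.*

## V. Evaluation and Discussion

### A. Numerical Values

Table II evaluates our formulas for $\mu=1$, $L=100$ and $\sigma=1$, where $p_*\approx0.961$. The two round counts refer to consistent instances and are per factor $e$ of accuracy.

TABLE II. EXACT WORST-CASE LIMITS FOR $\kappa=100$.

| Rate $p$ | Rounds at rate $p$ alone | Full rounds if rate $p$ is free | $R_{\rm reset}$ | $R_{\rm retain}$ |
|---|---|---|---|---|
| $\to1$ | 4.98 | – | 0 | 0.495 |
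| 0.99 | 9.97 | – | 0.134 | 0.548 |
| 0.97 | 38.9 | – | 0.732 | 0.591 |
| 0.90 | $\infty$ | 1.04 | $\infty$ | 0.690 |
| 0.50 | $\infty$ | 3.24 | $\infty$ | 1.205 |
| 0.10 | $\infty$ | 4.67 | $\infty$ | 3.080 |

With resetting clients, withholding one percent of the weights doubles the number of rounds. Unlimited free rounds at rate $0.1$ remove only about six percent of the full rounds. Retaining private weights avoids the breakdown at $p_*$, at the price of a bias that persists as $p\to1$.

### B. Limitation and Future Work

The results are worst-case statements about the global model. They do not contradict the personalized accuracies measured in [1].

Except in Remarks 3 and 4, the lower bounds assume fixed rankings. Masks that move across coordinates can escape them, as random sparsification does [13]. Theorems 1 and 2 concern resetting clients, are tight on quadratics, and do not cover randomized servers that are not zero-respecting. The lower bound in Theorem 3(b) uses initial local models unknown to the server.

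Corollary 1 charges each round its largest rate. For large $\kappa$ it places the optimal leading constant between $1/3$ and $1/2$, and we have not determined its value.

## VI. Conclusion

We determined the worst-case limits of nested partial updates on strongly convex problems. For resetting clients on consistent instances, we obtained exact convergence factors on both sides of the critical rate. They show that adapting the update rate saves at most about one third of the uplink load on ill-conditioned problems. For both kinds of client, we obtained the exact bias under balanced masks. Within this model, larger worst-case gains require changing which weights are shared, or how much clients compute, in addition to how many weights they send.

## References

[1] X. Hu, Z. Chen, C. Feng, G. Min, T. Q. S. Quek, and H. H. Yang, "Sparsified random partial model update for personalized federated learning."

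[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai, "Exploiting shared representations for personalized federated learning," in *ICML*, 2021.

[4] M. Setayesh, X. Li, and V. W. S. Wong, "PerFedMask: Personalized federated learning with optimized masking vectors," in *ICLR*, 2023.

[5] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," in *NeurIPS*, 2023.

[6] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," arXiv:2306.16484, 2023.

[7] A. Dabaja and R. El-Azouzi, "FedPLT: Scalable, resource-efficient, and heterogeneity-aware federated learning via partial layer training," arXiv:2605.02337, 2026.

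[8] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao, "Federated learning with partial model personalization," in *ICML*, 2022.

[9] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057, 2026.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[13] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" in *NeurIPS*, 2023.

[14] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," in *NeurIPS*, 2023.

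[15] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," arXiv:2602.03329, 2026.

[16] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, no. 5, 1964.

[17] T. A. Manteuffel, "The Tchebychev iteration for nonsymmetric linear systems," *Numer. Math.*, vol. 28, 1977.

[18] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013.

[19] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.
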